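# Exact decay rates of the θ-lex coefficients of spatio-temporal Ornstein–Uhlenbeck fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed moving average field guided learning is tuned by the decay rate of the θ-lex coefficients of the data-generating field, and this rate is currently read off the covariance. We determine the true rate for spatio-temporal Ornstein–Uhlenbeck processes and their Gamma mixtures, in every dimension. It is not a function of the covariance. Adding jumps to a Gaussian Lévy seed can halve it, and in one spatial dimension it varies linearly with an activity index of the small jumps. We also find the best spatial lag in a covariance bound. The bound in current use can be improved for propagation speeds $c<1$ and is false for $c>1$.

## 1 Introduction

Statistical guarantees for spatio-temporal data require a measure of how quickly distant observations become independent. For Lévy-driven fields, a convenient measure is the sequence of θ-lex coefficients of Curato, Stelzer and Ströh [2]. Curato, Furat, Proietti and Ströh [1] built a forecasting method on these coefficients, called *mixed moving average field guided learning* (MMAF-guided learning, in short). The method estimates their decay rate and uses it to choose the spacing of the training examples.

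Its main models are the spatio-temporal Ornstein–Uhlenbeck (STOU) process [5] and its mixed version (MSTOU) [6]. For these, [1, Proposition 2.17] bounds the coefficients by the square root of a spatial covariance. The recent extensions to neural networks [3] and to variogram estimators [4] start from the same bound. All these works give upper bounds only. Here we prove matching upper and lower bounds.

### 1.1 Setting

Fix $d\ge1$ and $c>0$, and let $A_t(x)=\{(s,\xi):\|x-\xi\|\le c(t-s)\}$. Let $\Lambda$ be a Lévy basis on $(0,\infty)\times\mathbb R^{1+d}$ with control measure $\Pi=\pi\otimes\mathrm{Leb}$. Its seed is centered, with Gaussian variance $\sigma^2$ and Lévy measure $\nu$, where $0<\sigma^2+\int z^2\nu(dz)<\infty$. We study
$$Z_t(x)=\int_0^\infty\!\!\int_{A_t(x)}e^{-A(t-s)}\,\Lambda(dA,ds,d\xi).\tag{1}$$
This is an STOU process if $\pi$ is a point mass at $A>0$. It is an MSTOU process if $\pi$ is a Gamma law with shape $\alpha>d+1$ and rate $b>0$.

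Put $V^r=\{y\in\mathbb R^{1+d}:y\le_{lex}0,\ \|y\|_\infty\ge r\}$, with time as the first coordinate. As in [1, Definition 2.13],
$$\theta_{lex}(r)=\sup\frac{|\mathrm{Cov}(F(Z_\Gamma),G(Z_{\Gamma'}))|}{\|F\|_\infty\,|\Gamma'|\,\mathrm{Lip}(G)}.\tag{2}$$
The supremum runs over finite sets with $\Gamma\subset y+V^r$ for all $y\in\Gamma'$, bounded measurable $F$, and bounded $G$ that are Lipschitz for $\|\cdot\|_1$. Our lower bounds use only $|\Gamma'|=1$, so the results also hold for the definition in [2].

For $d=1,2$, and using isotropy, [1, Proposition 2.17] asserts that
$$\theta_{lex}(r)\le \mathrm{const}\cdot\mathrm{Cov}\big(Z_0(0),Z_0(\gamma re_1)\big)^{1/2},\tag{3}$$
with $\gamma=\min(2,c)$ if $d=1$ and $\gamma=\min(\sqrt2,c)$ if $d=2$. For an STOU process this gives the exponential rate $\lambda=A\gamma/(2c)$.

### 1.2 Contributions and Outline

Theorem 3.2 gives the exact exponential rate for the STOU process. A jump of $\Lambda$ creates a discontinuity of $Z$ along its future lightcone. If $d\ge2$, a distant observer can locate the jump from the curvature of this discontinuity. Gaussian noise cannot be located in this way, and for $c\ge1$ its rate is twice as large. If $d=1$ there is no curvature, and recent small jumps mask old large ones. This produces all intermediate rates.

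Theorem 3.4 gives the order of the coefficients of the MSTOU process up to constants, for every seed. The square-root-of-covariance order is attained exactly when $\sigma>0$ and $\alpha<2(d+1)$.

Corollary 3.6 shows that the threshold for $\gamma$ in (3) is $\min(1,2c)$ in every dimension. Example 3.7 shows that the values of $\gamma$ above already fail on a raster.

Section 2 states the tools and Section 3 the main results. Section 4 discusses MMAF-guided learning. The proofs are in Appendices A and B.

## 2 Mixed moving average fields

### 2.1 Notations

We write $n=d+1$, $y=(t,x)$ and $Z_y=Z_t(x)$, so that $Z_0$ is the value at the origin. Constants in $\lesssim$ and $\asymp$ may depend on the model and on fixed auxiliary parameters, but not on $r$, which is taken large. The completed σ-algebra generated by $(Z_y)_{y\in V^r}$ is $\mathcal F_r$.

The Lévy–Itô decomposition gives $Z=\sigma W+J$ with independent terms. The field $W$ is (1) driven by Gaussian white noise, and
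$$J_y=\int g_p(y)\,(N-\mu)(dp),\qquad g_p(t,x)=z\,e^{-A(t-s)}\,1_{\{\|x-\xi\|\le c(t-s)\}}.$$
Here $N$ is a Poisson process of *atoms* $p=(A,s,\xi,z)$ with intensity $\mu=\Pi\otimes\nu$. The *front* of $p$ is the set $\{(t,x):\|x-\xi\|=c(t-s)\}$, and its *apex* is $(s,\xi)$.

We write $\theta^W,\theta^J$ for the coefficients (2) of $W$ and $J$. The parts of the integrals $Z_0$ and $J_0$ that come from $\{s\le-\rho\}$ are $Z^{(\rho)}$ and $J^{(\rho)}$. Finally,
$$\kappa(r)=\sup_m\frac{|\mathrm{Cov}(W_0,W(m))|}{\|W(m)\|_2},\qquad W(m)=\int W_y\,m(dy),$$
where $m$ ranges over nonzero finitely supported signed measures on $V^r$.

### 2.2 Tools for the weak dependence coefficients

**Lemma 2.1.**

1. *If $U$ is $\mathcal F_r$-measurable with values in $[-1,1]$, then $|\mathbb E[UZ_0]|\le\theta_{lex}(r)$.*
2. *$\theta_{lex}(r)\le\sigma\theta^W(r)+\theta^J(r)$.*
3. *$\theta_{lex}(r)\le2\,\mathbb E|Z^{(\rho)}|$ for $\rho=r\min(1,\frac1{2c})$. This holds for every square-integrable kernel on the cone.*
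4. *$\theta^W(r)\le2\kappa(r)$.*

Part 3 is the truncation argument of [1, 2] with a different depth. Truncation treats all the noise seen from $\Gamma$ as known. The next bound retains the fact that different atoms can look alike from $\Gamma$. It adapts the proof of the Poincaré inequality in [7].

**Lemma 2.2.** *Let $\Gamma,\Gamma'$ be finite, $\|F\|_\infty\le1$, and $G$ bounded and Lipschitz. There is a function $\varphi$ with $0\le\varphi\le2$ and $\int\varphi^2d\mu\le1$ such that*
$$|\mathrm{Cov}(F(J_\Gamma),G(J_{\Gamma'}))|\le\mathrm{Lip}(G)\sum_{y\in\Gamma'}\int|g_p(y)|\,\varphi(p)\,\mu(dp).$$
*The value $\varphi(p)$ depends only on the vector $(g_p(y))_{y\in\Gamma}$, and it vanishes when this vector does.*

The lower bounds use the following two lemmas.

**Lemma 2.3 (Recovery of the jumps).** *The following are $\mathcal F_r$-measurable:*

1. *the restriction of $N$ to $\{s<-r\}$;*
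2. *for $d\ge2$, the restriction of $N$ to the atoms whose front meets $\{t<0,\ x_1>r\}$;*
3. *for $d=1$, the collection of pairs $(s-\xi/c,\ ze^{As})$ over the atoms with $s<0$ and $s-\xi/c<-r/c$.*

**Lemma 2.4.** *If $\mu(E)<\infty$ and $N(E)$ is $\mathcal F_r$-measurable, then*
$$\theta_{lex}(r)\ge\frac{|\int_Eg_p(0)\,\mu(dp)|}{4\sqrt{\max(1,\mu(E))}}.$$

## 3 Exact decay rates

### 3.1 STOU processes

The following assumption is needed only for $d=1$.

**Assumption 3.1.** Each of the tails $\bar\nu_\pm(x)=\nu(\{\pm z>x\})$ is either identically zero or regularly varying at $0$ with index $-\beta_\pm$. We let $\beta\in[0,2]$ be the smallest of the $\beta_\pm$ among the nonzero tails.

Thus $\beta$ is the Blumenthal–Getoor index of the *less* active side of $\nu$.

**Theorem 3.2.** *Let $Z$ be an STOU process. Then $\lambda^*=-\lim_{r\to\infty}r^{-1}\log\theta_{lex}(r)$ exists in each of the following cases, and*
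$$\lambda^*=\begin{cases}A\min\big(1,\frac1c\big)&\text{if }\nu=0,\\[3pt] A\min\big(1,\frac1{2c}\big)&\text{if }\nu\ne0\text{ and }d\ge2,\\[3pt] A\min\big(1,\frac{2+\beta}{4c}\big)&\text{if }\nu\neq0,\ d=1\text{ and Assumption 3.1 holds.}\end{cases}$$
*In the last two cases $\sigma$ is arbitrary.*

**Example 3.3 (One covariance, three rates).** The simulations in [1] use $d=c=1$ and the rate $\lambda=A/2$ for both a Gaussian and a normal inverse Gaussian (NIG) seed. The true rate is $A$ for the Gaussian seed and $3A/4$ for the NIG seed, which has $\beta=1$. The value $A/2$ is attained by compound Poisson seeds, which have $\beta=0$. If the seeds have equal variances, all three fields have the same covariance function.

### 3.2 MSTOU processes

Let $L$ be the centered Lévy process with Lévy measure $\nu$ and no Gaussian part. Put $\ell(t)=\mathbb E|L_t|$.

**Theorem 3.4.** *Let $Z$ be an MSTOU process. As $r\to\infty$,*
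$$\theta_{lex}(r)\asymp\sigma\Psi(r)+\ell(r^{\,n-\alpha}),\qquad \Psi(r)=\begin{cases}r^{-(\alpha-n)/2}&\text{if }n<\alpha<2n,\\ r^{-n/2}(\log r)^{-1/2}&\text{if }\alpha=2n,\\ r^{-(\alpha-3n/2)}&\text{if }\alpha>2n.\end{cases}$$

**Example 3.5 (Pure jump seeds).** Let $\sigma=0$. By [8, Theorem 1.1], $\ell(t)$ is comparable, with universal constants, to the solution $x$ of $t\int\min(z^2/x^2,|z|/x)\,\nu(dz)=1$. This gives the following orders.

| Seed | Order of $\theta_{lex}(r)$ |
|---|---|
| finite variation | $r^{-(\alpha-n)}$ |
| NIG | $r^{-(\alpha-n)}\log r$ |
| $\bar\nu_+(x)+\bar\nu_-(x)\asymp x^{-\beta_0}$ near $0$, with $1<\beta_0<2$ | $r^{-(\alpha-n)/\beta_0}$ |

The first row shows that the finite variation bound in [1, Corollary B.2(ii)] has the right order. For general finite-variance seeds, the known bound is $O(r^{-(\alpha-n)/2})$ [1, 2]. For every $\varepsilon>0$,
$$\ell(t)\le\Big(t\int_{|z|\le\varepsilon}z^2\,d\nu\Big)^{1/2}+2t\int_{|z|>\varepsilon}|z|\,d\nu,$$
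so $\ell(t)=o(\sqrt t)$ as $t\to0$. Hence that bound has the right order if and only if $\sigma>0$ and $\alpha<2n$.

### 3.3 Bounds in terms of the covariance

**Corollary 3.6.** *Let $d\ge1$ and $\gamma_*=\min(1,2c)$. Replace $e^{-A(t-s)}$ in (1) by any kernel $f(A,t-s)$ that is square-integrable on the cone. For $0<\gamma<\gamma_*$ and $r>0$,*
$$\theta_{lex}(r)\le2\,(1-\gamma/\gamma_*)^{-d/2}\,\mathrm{Cov}\big(Z_0(0),Z_0(\gamma re_1)\big)^{1/2}.$$
*For $\gamma>\gamma_*$, inequality (3) fails, with any constant, for every compound Poisson STOU process.*

The values of $\gamma$ in [1] lie below $\gamma_*$ when $c<1$ and above it when $c>1$. The proof there makes the truncated ambit set disjoint from $V^r$. Independence requires it to be disjoint from the *ambit sets* of the points of $V^r$. The general bound [1, Proposition B.1] truncates at a smaller depth and is not affected.

**Example 3.7 (A counterexample with three pixels).** Consider an STOU process with $d=1$, $\sigma=0$ and $\nu=\iota\delta_1$, observed with time step $h_t$. Let $H=A_0(-r)\setminus A_{-h_t}(-r)$. Up to an additive constant, $Z_0(-r)-e^{-Ah_t}Z_{-h_t}(-r)$ equals the sum $X\ge0$ of $e^{As}$ over the atoms with apex in $H$.

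Put $K=e^{Ar/(2c)}$ and $U=e^{-KX}\in(0,1]$. The Mecke formula gives
$$|\mathbb E[UZ_0]|=\iota\,\mathbb E[U]\int_{H\cap A_0(0)}e^{As}\big(1-e^{-Ke^{As}}\big)\,ds\,d\xi .$$
The time sections of $H$ have length at most $2ch_t$, so
$$-\log\mathbb E[U]\le2ch_t\iota\int_0^\infty\min(1,Ke^{-A\tau})\,d\tau=h_t\iota r+2ch_t\iota/A.$$
For $h_t\le-s-r/(2c)\le h_t+1$, the section of $H\cap A_0(0)$ has length at least $ch_t$. Therefore
$$|\mathbb E[UZ_0]|\gtrsim\exp\Big(-\Big(\frac A{2c}+h_t\iota\Big)r\Big).$$
This contradicts the rate in [1] whenever $c>1$ and $h_t\iota$ is small. For $A=\iota=1$, $c=2$ and $h_t=0.05$, the coefficients of the sampled field are $\gtrsim e^{-0.3r}$, while (3) asserts $O(e^{-0.5r})$.

## 4 Consequences for MMAF-guided learning

The examples in [1] are taken at one pixel, with time spacing $a$, past horizon $p$ and $a(p,c)$ inputs. Two examples $k$ steps apart are separated *in time* by $r=ka-p$. The argument of Lemma 2.1(3) therefore applies with $\rho=r$. For the absolute loss of a Lipschitz predictor $h$, it bounds the θ-coefficients of the loss process by
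$$\theta(k)\le2\big(\mathrm{Lip}(h)\,a(p,c)+1\big)\,\mathbb E|Z^{(r)}|.$$

For an STOU process, $\mathbb E|Z^{(r)}|\lesssim r^{d/2}e^{-Ar}$. The failure of (3) thus does not invalidate the rates used in the PAC Bayesian bounds of [1]. Any $\lambda<A$ may be used there, whereas [1] uses $\lambda\le A/2$.

For an MSTOU process with an NIG seed, inequality (8) below allows any $\lambda<\alpha-n$. The selection rule of [1, Remark 3.15] retains about $N_0^{\lambda/(1+\lambda)}$ examples from $N_0$ frames. For $d=1$ and $\alpha=3$, this number rises from $N_0^{1/3}$ to $N_0^{1/2-o(1)}$.

**Remark 4.1 (What do the lower bounds cover?).** Theorems 3.2 and 3.4 concern the coefficients (2) of the field on $\mathbb R^{1+d}$. The upper bounds pass to every raster. The coefficients of a fixed raster, or of a particular loss process, may be smaller, and we do not determine them.

## 5 Conclusions

We have found the exact decay rate of the θ-lex coefficients for the two main models of MMAF-guided learning. Regular variation is assumed only for the STOU process with jumps and $d=1$. An estimator based on the covariance can at best recover the worst rate over all seeds, which is $A\min(1,\frac1{2c})$ for the STOU process. Any larger rate requires information on the jumps of the seed.

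## Appendix A. Proofs of Section 2

**Proof of Lemma 2.1.** (1) By martingale convergence, $U$ is an $L^2$ limit of variables $\mathbb E[U\mid Z_\Gamma]$ with $\Gamma\subset V^r$ finite. Use these as $F$ in (2), with $\Gamma'=\{0\}$ and $G(z)=\max(-M,\min(z,M))$. Then let $M\to\infty$.

(2) Write
$$\mathrm{Cov}(F,G)=\mathbb E\,\mathrm{Cov}(F,G\mid W)+\mathrm{Cov}(\mathbb E[F\mid W],\mathbb E[G\mid W]).$$
Translating or averaging the arguments increases neither $\|F\|_\infty$ nor $\mathrm{Lip}(G)$. Apply (2) for $J$ to the first term and for $\sigma W$ to the second.

(3) Let $(t,x)\in V^r$ and $(s,\xi)\in A_t(x)\cap A_0(0)$. If $t\le-r$, then $s\le-r$. Otherwise $t\le0$ and $r\le\|x\|\le\|\xi\|+\|x-\xi\|\le2c|s|$. In both cases $s\le-\rho$.

For each $y\in\Gamma'$, remove from $Z_y$ the noise that precedes $y$ by at least $\rho$. The resulting vector is independent of $Z_\Gamma$. The removal changes the covariance by at most $2\|F\|_\infty\mathrm{Lip}(G)|\Gamma'|\,\mathbb E|Z^{(\rho)}|$.

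(4) Argue as in (3), now removing $\mathbb E[W_y\mid W_\Gamma]$ from $W_y$. The residual vector is independent of $W_\Gamma$, and each removed term has $L^2$ norm at most $\kappa(r)$. ∎

**Proof of Lemma 2.2.** Let $D_p$ be the change in a functional of $N$ when the atom $p$ is added, and let $T_jU(p_1,\dots,p_j)=\mathbb E[D_{p_1}\cdots D_{p_j}U]$. The Fock space identity [7, Theorem 1.1] states that, for square-integrable $U$ and $U'$,
$$\mathrm{Cov}(U,U')=\sum_{j\ge1}\frac1{j!}\int T_jU\;T_jU'\,d\mu^j.\tag{4}$$
Take $U=F(J_\Gamma)$ and $U'=G(J_{\Gamma'})$, and define
$$\varphi(p)^2=\sum_{j\ge1}\frac{\|T_jU(p,\cdot)\|^2_{L^2(\mu^{j-1})}}{j\cdot j!},\qquad \psi(p)^2=\sum_{j\ge1}\frac{\|T_jU'(p,\cdot)\|^2_{L^2(\mu^{j-1})}}{(j-1)!}.$$
By (4) and the Cauchy–Schwarz inequality, $|\mathrm{Cov}(U,U')|\le\int\varphi\psi\,d\mu$ and $\int\varphi^2d\mu\le\mathrm{Var}(U)\le1$. Applying (4) to the bounded functionals $D_pU$ and $D_pU'$ gives
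$$\varphi(p)\le\|D_pU\|_2\le2,\qquad\psi(p)=\|D_pU'\|_2.$$

Adding $p$ adds $g_p(y)$ to $J_y$. Hence $\psi(p)\le\mathrm{Lip}(G)\sum_{y\in\Gamma'}|g_p(y)|$. For the same reason, $D_pU$ depends on $p$ only through $(g_p(y))_{y\in\Gamma}$ and vanishes with this vector. ∎

**Proof of Lemma 2.3.** *Step 1: regularity of the paths.* This step follows the usual construction of set-indexed Lévy processes [9].

Let $B$ be a bounded subset of $\mathbb Q^{1+d}$, and choose $R$ with $B\subset A_R(0)\cap\{t\ge-R\}$. The functions $p\mapsto g_p(y)$, $y\in B$, have the envelope
$$\bar g(p)=|z|\min(1,e^{A(s+R)})\,1_{A_R(0)}(s,\xi).$$
It lies in $L^2(\mu)$ because $\int A^{-n}\pi(dA)<\infty$. These functions form a VC-subgraph class by [10, Lemmas 2.6.15, 2.6.17 and 2.6.18]. Indeed, the exponents $As-At$ lie in a two-dimensional space of functions of $p$, and the cones are defined by two polynomial inequalities of degree at most two.

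For such a class, fixed points $p_i$ and independent signs $\epsilon_i$, [10, Theorem 2.6.7 and Corollary 2.2.8] give
$$\mathbb E\sup_{y\in B}\Big|\sum_i\epsilon_ig_{p_i}(y)\Big|\lesssim\Big(\sum_i\bar g(p_i)^2\Big)^{1/2}.$$
The difference of two independent copies of $N$ is a Poisson process of intensity $2\mu$ with independent signs. Symmetrization therefore yields
$$\mathbb E\sup_{y\in B}\Big|\int_Eg_p(y)\,(N-\mu)(dp)\Big|\lesssim\|\bar g1_E\|_{L^2(\mu)}.$$
This holds first for $\mu(E)<\infty$, and then for all $E$ by approximation on finite subsets of $B$.

Apply it to the complements of $E_k=\{|z|>1/k,\ \|(s,\xi)\|\le k\}$. The compensator of $E_k$ is continuous in $y$ by dominated convergence. The Gaussian field $W$ has a continuous version, since $\mathbb E(W_y-W_{y'})^2\lesssim\|y-y'\|$. So, almost surely and along a subsequence, $Z$ is the locally uniform limit on $\mathbb Q^{1+d}$ of a continuous function plus the finite sum of $g_p$ over the atoms in $E_k$.

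Each $g_p$ is continuous off its front. We conclude that on a Borel set of probability one:

(∗) If a point $y$ lies on the fronts of only finitely many atoms, then $Z$ minus the sum of their $g_p$ has a limit at $y$ along $\mathbb Q^{1+d}$.

On this set we may also assume that the atoms have distinct apexes. For $d=1$, we may assume that they have distinct values of $s-\xi/c$.

*Step 2: identification.* Let $O$ be one of the open subsets $\{t<-r\}$ and $\{t<0,\ x_1>r\}$ of $V^r$. Take two outcomes in the above set for which $Z$ agrees on $O\cap\mathbb Q^{1+d}$.

Suppose $d\ge2$, and let $p$ be an atom of the first outcome whose front meets $O$. Subtracting the quadratic equations of two fronts with different apexes shows that they intersect inside a hyperplane. Since $d\geq2$, this intersection has zero surface measure. Thus almost every point of the front of $p$ in $O$ lies on no front, of either outcome, with another apex.

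The function $g_p$ has no limit at these points. By (∗), the second outcome has an atom $p'$ with the same apex, and $ze^{-A(t-s)}=z'e^{-A'(t-s)}$ at these points. They involve more than one value of $t$, so $p=p'$. By symmetry, the two outcomes have the same atoms with fronts meeting $O$. This covers parts 1 and 2 for $d\ge2$.

Suppose $d=1$. A front now consists of two rays. Fix a line $\{t-x/c=v\}$. Each outcome has at most one atom on this line, and the rays in the other direction meet it in countably many points. Attach to each outcome the function $ze^{-A(t-s)}1_{\{t>s\}}$ of its atom on the line, or zero if there is none. By (∗), the two functions agree on the part of the line in $O$, outside a countable set.

For $O=\{t<-r\}$, this determines the atom whenever $s<-r$. For $O=\{t<0,\ x>r\}$ and $v<-r/c$, letting $t\uparrow0$ determines $ze^{As}1_{\{s<0\}}$.

In every case, the object in the lemma is a Borel function of the outcome and is determined by $(Z_y)_{y\in O\cap\mathbb Q^{1+d}}$. We may take the space of outcomes to be standard Borel. Lusin's separation theorem then gives the asserted measurability. ∎

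**Proof of Lemma 2.4.** Put $a=\max(1,\mu(E))^{-1/2}$. By the Mecke formula,
$$\mathbb E\big[Z_0e^{iaN(E)}\big]=\exp\big(\mu(E)(e^{ia}-1)\big)\,(e^{ia}-1)\int_Eg_p(0)\,\mu(dp).$$
The first factor has modulus at least $e^{-1/2}$, and $|e^{ia}-1|\ge0.9a$. Apply Lemma 2.1(1) to the real and imaginary parts of $e^{iaN(E)}$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Theorem 3.2 for Gaussian seeds

Let $f_A(t,x)=e^{-At}1_{\{\|x\|\le ct\}}$, and let $C_A(y)=\int f_A(y+y')f_A(y')\,dy'$ be the covariance of $W$. Put $\lambda_G=A\min(1,1/c)$.

*Lower bound.* We have $C_A(-r,0)=e^{-Ar}C_A(0)$. Since $A_0(0)\cap A_0(-re_1)$ contains $A_{-r/(2c)}(-re_1/2)$, we also have $C_A(0,-re_1)\ge e^{-Ar/c}C_A(0)$. Apply Lemma 2.1(1) with $U$ the sign of $W$ at either of these two points. This gives $\theta_{lex}(r)\gtrsim e^{-\lambda_Gr}$.

*Upper bound.* We construct a function that equals $C_A$ on $V^r$ and has a small Fourier transform. We use exponential weights, as in the Combes–Thomas method [11], and temperate weight functions [12, Section 10.1].

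For complex $a$ and $\vartheta$ with $\mathrm{Re}\,a>c\|\mathrm{Re}\,\vartheta\|$,
$$\int_{\|x\|\le ct}e^{-at-\vartheta\cdot x}\,dt\,dx=\mathrm{const}\cdot(a^2-c^2\,\vartheta\cdot\vartheta)^{-n/2}.\tag{5}$$
For real parameters, a Lorentz transformation reduces this to $\vartheta=0$. The general case follows by analytic continuation. Hence the spectral density $S_A=\widehat C_A$ is a constant multiple of $|P_A|^{-n}$, where
$$P_A(\omega,k)=\big(A+i(\omega+c\|k\|)\big)\big(A+i(\omega-c\|k\|)\big).\tag{6}$$
Both factors are Lipschitz in $\zeta=(\omega,k)$ and have modulus at least $A$. It follows that
$$S_A(\zeta-\zeta')\lesssim(1+\|\zeta'\|)^{2n}S_A(\zeta).\tag{7}$$

Fix $a\in(0,1)$ and put $\varpi(y)=\cosh(aAt)+\sum_{j=1}^d\cosh(aAx_j/c)$. We claim that $|\widehat{\varpi C_A}|\lesssim S_A$. The function $e^{\vartheta\cdot y}C_A(y)$ is the cross-correlation of $e^{\vartheta\cdot y}f_A$ and $e^{-\vartheta\cdot y}f_A$. So it suffices to show that multiplying $f_A$ by $e^{\pm aAt}$ or $e^{\pm aAx_j/c}$ increases $|\widehat f_A|$ by at most a constant factor.

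The first multiplication replaces $A$ by $(1\mp a)A$, and (6) gives the assertion. By (5), the second replaces $P_A$ by
$$P'=M^2-\omega^2+2iA(\omega\pm ack_j),\qquad M^2=(1-a^2)A^2+c^2\|k\|^2.$$
If $|\omega|\le\frac{1+a}2M$, then $\mathrm{Re}\,P'\gtrsim M^2\gtrsim M$. Otherwise $|\mathrm{Im}\,P'|\ge A(1-a)M$. Since $|P_A-P'|\lesssim M$, we obtain $|P_A|\lesssim|P'|$. This proves the claim.

Let $\chi$ be smooth, with $\chi=0$ on $\{\|y\|_\infty\le a\}$ and $\chi=1$ on $\{\|y\|_\infty\ge1\}$. Put $\psi_r(y)=\chi(y/r)/\varpi(y)$. Each derivative of $\psi_r$ vanishes on $\{\|y\|_\infty< ar\}$ and is $\lesssim e^{-a\lambda_G\|y\|_\infty}$. Its $L^1$ norm is therefore $\lesssim\varepsilon_r:=r^de^{-a^2\lambda_Gr}$. Consequently,
$$\int|\widehat\psi_r(\zeta)|(1+\|\zeta\|)^{2n}d\zeta\lesssim\varepsilon_r.$$

The function $\tilde C=\psi_r\cdot\varpi C_A$ equals $C_A$ on $V^r$. The claim and (7) show that its Fourier transform is $\lesssim\varepsilon_rS_A$ in modulus. For $m$ supported on $V^r$, Fourier inversion and the Cauchy–Schwarz inequality give
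$$|\mathrm{Cov}(W_0,W(m))|=\Big|\int\tilde C\,dm\Big|\lesssim\varepsilon_r\int S_A|\widehat m|\lesssim\varepsilon_r\|W_0\|_2\|W(m)\|_2.$$
Thus $\kappa(r)\lesssim\varepsilon_r$. Apply Lemma 2.1(4) and let $a\uparrow1$. ∎

### B.2 Proof of Theorem 3.2 for seeds with jumps

Replacing $Z$ by $-Z$ if necessary, fix $z_0>0$ with $\bar\nu_+(z_0)>0$. For $d=1$, choose the sign so that also $\beta_+=\beta$.

Let $E$ consist of the atoms with apex in $A_{-r}(0)$, $-r-1<s<-r$ and $z>z_0$. Its measure is a positive constant, and $g_p(0)\gtrsim e^{-Ar}$ on it. Lemmas 2.3(1) and 2.4 give $\theta_{lex}(r)\gtrsim e^{-Ar}$ in every dimension.

**The case $d\ge2$.** The upper bound follows from Lemma 2.1(3), since $\|Z^{(\rho)}\|_2\lesssim\rho^{d/2}e^{-A\rho}$.

For the remaining lower bound, let $E$ consist of the atoms with $z>z_0$, $s>-r/(2c)-1$ and apex in the interior of $A_{-r/(2c)}(re_1/2)$. These apexes lie in $A_0(0)$ and satisfy $\xi_1+c|s|>r$. Their fronts therefore meet $\{t<0,\ x_1>r\}$. Again $\mu(E)$ is a positive constant. Lemmas 2.3(2) and 2.4 give $\theta_{lex}(r)\gtrsim e^{-Ar/(2c)}$.

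**The case $d=1$.** Put $T=r/c$. For an atom, write
$$u=s+\xi/c,\qquad v=s-\xi/c,\qquad\tau=-s,\qquad q=-T-v,\qquad w=ze^{-A\tau}.$$
Then $ds\,d\xi=c\,d\tau\,dq$ and $A_t(x)=\{u\le t+x/c,\ v\le t-x/c\}$. An atom with $q>0$ has its apex in $A_0(0)$ exactly when $\tau\ge(T+q)/2$, and then $g_p(0)=w$. Fix $\delta>0$.

*Lower bound.* Let $\eta=z_0e^{-A(T/2+2)}$ and $E=\{0<q<1,\ \tau>0,\ w>\eta\}$. By Lemma 2.3(3), $N(E)$ is $\mathcal F_r$-measurable. On $E$ we have $g_p(0)\ge0$. The atoms with $z>z_0$ and $T/2+1<\tau<T/2+2$ show that $\int_Eg_p(0)\,d\mu\gtrsim\eta$.

Regular variation at zero and the bound $\bar\nu_+(x)\lesssim x^{-2}$ give
$$\mu(E)=c\int_0^\infty\bar\nu_+(\eta e^{A\tau})\,d\tau\lesssim\eta^{-\beta-\delta}.$$
By Lemma 2.4, $\theta_{lex}(r)\gtrsim\eta^{1+(\beta+\delta)/2}\asymp e^{-AT(2+\beta+\delta)/4}$.

*Upper bound.* The claimed rate is at most $\lambda_G$. By Lemma 2.1(2) and Section B.1, it suffices to treat $J$. By Lemma 2.2 and stationarity, it then suffices to bound $\int|g_p(0)|\varphi(p)\,d\mu$ when $\Gamma\subset V^r$.

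Put $\tau_*=\min(r,T)$. By the Cauchy–Schwarz inequality, the atoms with $\tau\ge\tau_*$ contribute $\lesssim\sqrt r\,e^{-A\tau_*}$. If $\tau<\tau_*$ and $u,v>-T$, then $g_p$ vanishes on $V^r$, so $\varphi(p)=0$. Up to a null set, the remaining atoms with apex in $A_0(0)$ lie in
$$\mathcal R=\{0<q<\tau<\tau_*\}$$
or in its mirror image under $\xi\mapsto-\xi$. The two regions are handled in the same way.

An atom in $\mathcal R$ has $s>-r$ and $u=T+q-2\tau>-T$. It is therefore not seen from points of $V^r$ with $t\le-r$ or $x\le-r$. It also has $\xi<r$. So for $x\ge r$, the condition $v\le t-x/c$ implies $u\le t+x/c$, and
$$g_p(t,x)=we^{-At}1_{\{v\le t-x/c\}}.$$
Hence, on $\mathcal R$, the function $\varphi$ depends only on $(q,w)$.

We treat $w>0$ and write $\bar\nu=\bar\nu_+$. Negative $w$ is handled identically if $\bar\nu_-\not\equiv0$. For fixed $q$, the atoms with $\tau_0<\tau<\tau_*$ give $w$ the density
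$$\frac c{Aw}\big(\bar\nu(we^{A\tau_0})-\bar\nu(we^{A\tau_*})\big)_+.$$
Call it $\mu_0(q,w)$ for $\tau_0=q$, which corresponds to all of $\mathcal R$. Call it $\mu_1(q,w)$ for $\tau_0=(T+q)/2$, which corresponds to the part in $A_0(0)$. We must bound $\iint w\varphi\mu_1\,dw\,dq$ over $0<q<\tau_*$, knowing that $\varphi\le2$ and $\iint\varphi^2\mu_0\,dw\,dq\le1$.

Substitute $x=we^{A(T+q)/2}$ and put $\varepsilon=e^{-A(T-q)/2}\le1$. Wherever $\mu_1>0$,
$$\mu_1\le\frac{c\,\bar\nu(x)}{Aw},\qquad\frac{\mu_1}{\mu_0}\le\frac{\bar\nu(x)}{\bar\nu(\varepsilon x)}.$$
Let $\beta'=\max(\beta-\delta,0)$. Potter's bound [13, Theorem 1.5.6] and monotonicity give $x_0>0$ with $\bar\nu(x_0)>0$ and
$$\bar\nu(x)/\bar\nu(x')\lesssim(x'/x)^{\beta'}\qquad\text{for }0<x'\le x\le x_0.$$
Since $\bar\nu(x)\lesssim x^{-2}$ and $\beta'\le2$, this inequality extends to $x'\le x_0<x$.

On $\{\varepsilon x>x_0\}$ we use $\varphi\le2$. The contribution is
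$$\lesssim\int_0^{\tau_*}e^{-A(T+q)/2}\int_{x_0/\varepsilon}^\infty\bar\nu(x)\,dx\,dq\lesssim\int_0^{\tau_*}e^{-A(T+q)/2}\,\varepsilon\,dq=\tau_*e^{-AT}.$$
On $\{\varepsilon x\le x_0\}$ we use the Cauchy–Schwarz inequality. The square of the contribution is at most
$$\iint_{\varepsilon x\le x_0} w^2\frac{\mu_1^2}{\mu_0}\,dw\,dq\lesssim\int_0^{\tau_*}e^{-A(T+q)}\varepsilon^{\beta'}dq\int_0^\infty x\bar\nu(x)\,dx\lesssim\tau_*e^{-AT(2+\beta')/2}.$$
Altogether, $\theta^J(r)\lesssim r\big(e^{-A\tau_*}+e^{-AT(2+\beta')/4}\big)$. Let $\delta\downarrow0$ in the upper and lower bounds. ∎

### B.3 Proof of Theorem 3.4

By Lemma 2.1(2), it suffices to prove the following four estimates.

*Step 1: $\theta^J(r)\lesssim\ell(r^{n-\alpha})$.* The function $\ell$ is nondecreasing and subadditive, so $\ell(Kt)\le(K+1)\ell(t)$. Let $\Lambda^J$ be the centered jump part of $\Lambda$, and put
$$D_x=\{(A,s,\xi):(s,\xi)\in A_0(0),\ s\le-\rho,\ A|s|<x\}.$$
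Then $\Pi(D_x)\lesssim\int_\rho^\infty\tau^d(x/\tau)^\alpha d\tau\asymp x^\alpha\rho^{n-\alpha}$, and $J^{(\rho)}=\int_0^\infty e^{-x}\Lambda^J(D_x)\,dx$ in $L^2$. Hence
$$\mathbb E|J^{(\rho)}|\le\int_0^\infty e^{-x}\ell(\Pi(D_x))\,dx\lesssim\ell(\rho^{n-\alpha}).\tag{8}$$
Now apply Lemma 2.1(3) to $J$.

*Step 2: $\theta_{lex}(r)\gtrsim\ell(r^{n-\alpha})$.* Let $D=\{A<1/r,\ (s,\xi)\in A_0(0),\ -2r<s<-r\}$, so that $\Pi(D)\asymp r^{n-\alpha}$. By Lemma 2.3(1), $X=\Lambda^J(D)$ is $\mathcal F_r$-measurable. For $D'\subset D$, the linear regression property of Lévy processes gives $\mathbb E[\Lambda^J(D')\mid X]=X\,\Pi(D')/\Pi(D)$. Therefore
$$\mathbb E[\mathrm{sign}(X)Z_0]=\frac{\int_De^{As}d\Pi}{\Pi(D)}\,\mathbb E|X|\ge e^{-2}\ell(\Pi(D)).$$
Apply Lemma 2.1(1).

*Step 3: $\theta^W(r)\lesssim\Psi(r)$.* Put $M(A)=\int_A^\infty B^{-2n}\pi(dB)$. For $A\le1/2$, this is of order $A^{\alpha-2n}$, $\log(1/A)$ or $1$, according as $\alpha<2n$, $\alpha=2n$ or $\alpha>2n$. In all three cases,
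$$\Psi(r)\asymp r^{3n/2-\alpha}M(1/r)^{-1/2}.$$

Let $W^A$ be the Gaussian STOU process with parameter $A$, and let $\kappa_A$ be its function $\kappa$. Scaling gives $C_A(y)=A^{-n}C_1(Ay)$ and $\kappa_A(r)=A^{-n/2}\kappa_1(Ar)$. By Section B.1, there is $\lambda>0$ with $\kappa_1(x)\lesssim e^{-\lambda x}$ for all $x>0$.

By (6), $S_B\ge(A/B)^{2n}S_A$ for $B\ge A$. For every $m$ and $A$, it follows that
$$\|W(m)\|_2^2=\int\|W^B(m)\|_2^2\,\pi(dB)\ge A^{2n}M(A)\,\|W^A(m)\|_2^2.$$
For $m$ supported on $V^r$ we also have $|\mathrm{Cov}(W_0,W(m))|\le\int\kappa_A(r)\|W^A(m)\|_2\,\pi(dA)$. Hence
$$\kappa(r)\lesssim\int_0^\infty A^{-3n/2}M(A)^{-1/2}e^{-\lambda Ar}\,\pi(dA).$$
On $A>1/2$ we have $M(A)\gtrsim A^{\alpha-1-2n}e^{-bA}$, so this part is exponentially small in $r$. On $A\le1/2$, insert the three orders of $M$ and substitute $x=Ar$. The result is $\lesssim\Psi(r)$. Apply Lemma 2.1(4).

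*Step 4: $\theta_{lex}(r)\gtrsim\sigma\Psi(r)$.* Let $\sigma>0$, and let $\overline W$ be the average of $W$ over $[-3r,-2r]\times[0,r]^d$. By Lemma 2.3(1), $J$ is $\mathcal F_r$-measurable on this cube. Hence so is $\overline W$.

The function $C_1$ is continuous, strictly positive, bounded and integrable. Therefore
$$\mathrm{Cov}(W_0,\overline W)\gtrsim\int_0^{1/r}A^{-n}\pi(dA)\asymp r^{n-\alpha}$$
and
$$\mathrm{Var}(\overline W)\lesssim\int A^{-n}\min\big(1,(Ar)^{-n}\big)\pi(dA)\lesssim r^{-n}M(1/r).$$
The last inequality uses $M(1/r)\gtrsim r^{2n-\alpha}$. Lemma 2.1(1) with $U=\mathrm{sign}(\overline W)$ now gives
$$\theta_{lex}(r)\gtrsim\sigma\,\mathrm{Cov}(W_0,\overline W)/\|\overline W\|_2\gtrsim\sigma\Psi(r).\qquad∎$$

### B.4 Proof of Corollary 3.6

Let $\rho=r\min(1,\frac1{2c})$, so that $2c\rho=\gamma_*r$. For $s\le-\rho$, the time section of $A_0(0)\cap A_0(\gamma re_1)$ contains a ball of radius
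$$c|s|-\gamma r/2\ge(1-\gamma/\gamma_*)\,c|s|.$$
The covariance equals the variance of the seed times the integral of $f(A,-s)^2$ over this intersection. It is therefore at least $(1-\gamma/\gamma_*)^d\,\mathrm{Var}(Z^{(\rho)})$. The bound follows from Lemma 2.1(3).

The same intersection lies in $\{s\le-\gamma r/(2c)\}$. For an STOU process, the right side of (3) is thus $\lesssim r^{d/2}e^{-A\gamma r/(2c)}$. For a compound Poisson seed, Theorem 3.2 gives $\lambda^*=A\gamma_*/(2c)$ in every dimension. Hence (3) fails when $\gamma>\gamma_*$. ∎
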